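# Safe and Stable Formation Control with Near-Ideal Peak Inputs Under Unknown Constant Input Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies safe formation control of agents with exactly measured states and matched uncertainty, when the input matrix is only known to be nonsingular and no bound on the uncertainty is available. We propose an adaptive controller that keeps each agent within a prescribed, exponentially shrinking buffer around its reference model, using a filter whose bandwidth grows as the buffer shrinks. For a constant $m\times m$ input matrix, the input never exceeds $1+\varepsilon$ times the larger of two quantities: the peak of the known-parameter control law inside the buffer, and a floor proportional to a free design constant. The gain is updated $O(m\varepsilon^{-3})$ times, up to a logarithmic factor, and every deterministic adaptive law for the same feedback structure needs $m/2$ updates in the worst case. For individual open safe sets of any shape and relative degree, the formation is reached safely exactly when this is possible with known dynamics. For coupled constraints such as collision avoidance, agents that start at rest with known clearance reach it whenever a path of safe rest states leads there, over any recurrently connected directed network.

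## I. Introduction

Multi-agent systems (MAS) that inspect, search or monitor an area must often take up a prescribed arrangement among obstacles. This paper concerns static formations of agents whose dynamics are uncertain.

An adaptive controller for this task has to be safe while it is still adapting. This is hardest when even the direction in which an input acts is unknown, as with a misaligned frame or a reversed actuator. A large gain may then push the agent the wrong way, and the correction may need far more input than the task itself.

Solano-Castellanos, Fisher and Annaswamy [1] combine adaptive control with a Control Barrier Function (CBF) filter on a reference model, in order to reduce the conservatism of [2], [3]. Their main result [1, Theorem 3] asserts safety and convergence to the formation. It requires a diagonal input matrix with known signs, a known regressor, known parameter bounds, relative degree one, and a known time $\hat T$ after which the adaptation transient is small. It does not cover collisions between agents.

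Later work removes some of these requirements for a single plant. The design in [4] needs neither $\hat T$ nor relative degree one, but uses known parameter bounds and known signs, and tracks up to a residual error. The design in [5] converges to its goal, given a known input matrix, a known error bound and a feasible quadratic program. Funnel control [6] needs no parameter bounds. It has been studied under limited actuation [7] and combined with motion planning [8], and [9] treats adaptive navigation of several robots. For control-affine plants, [6]–[9] use a sign-definite input matrix. More general matrices are handled by running through a fixed list of gains [10], [11], or by modifying a parameter estimate [12]. To our knowledge, none of these methods keeps the transient input close to the known-parameter input when the input matrix is an arbitrary unknown nonsingular matrix.

We give a controller that does so. It assumes matched uncertainty and exact state measurements, and needs no signs, bounds, regressor, excitation or $\hat T$. Its cost is a filter bandwidth that grows as the safety buffer shrinks. The contributions are the following.

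1. For a constant input matrix, the peak input is within a factor $1+\varepsilon$ of the known-parameter peak, or of an adjustable floor if that is larger (Theorem 1). A variant achieves this for every actuator separately (Corollary 1).
2. The number of gain updates in Theorem 1 is linear in the number of inputs, up to a logarithm of the plant's scale. Linear growth is unavoidable for deterministic laws with this feedback structure (Theorem 2).
3. For individual open safe sets, the formation is reached safely whenever it could be with known dynamics (Theorem 3). From rest, and with known initial clearance, this extends to collision constraints and to directed networks with delays (Theorem 4).

Several ingredients come from earlier work. The inner loop is a disturbance estimator in the sense of [13], and switching to enforce a transient bound appears in [14]. Updating only when the data contradict the model is the principle of [15], [16], and [17] estimates the disturbance level along with the parameters. We avoid singular estimates in the manner of [12], [18], and count updates with a determinant, as in [19]. The separation of planning from tracking follows [8]. The new step is to fit the *inverse* of the input matrix and to use the residual of that fit as the input limit.

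Section II contains preliminaries and Section III states the problem. The controller and the main results are in Section IV, and Section V gives examples. All proofs are in the appendix.

## II. Preliminaries

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $B^+=(B^TB)^{-1}B^T$. For a joint state $\mathbf x=(x_1,\dots,x_M)$ we write $|\mathbf x|=\max_i\|x_i\|$.

### A. Graph Theory and MAS Communication

The agents form the vertex set $\mathcal V=\{1,\dots,M\}$. Messages may be delayed, reordered or lost.

**Definition 1:** A directed edge $(i,j)$ is *recurrent* if agent $j$ receives messages that agent $i$ sent at arbitrarily late times. The network is *recurrently connected* if the recurrent edges form a strongly connected graph on $\mathcal V$.

The fixed connected graphs of [1] are a special case.

### B. Least Squares with Forgetting

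Fix $\varepsilon\in(0,1]$ and $\nu>0$, and let $\gamma=\varepsilon^2/(30m)$. Given samples $(y_k,v_k)\in\mathbb R^d\times\mathbb R^m$, define costs on $K\in\mathbb R^{d\times m}$ by

$$Q_0(K)=\nu^2\Big(1+\frac{\|K\|_F^2}{m}\Big),\qquad Q_{k+1}(K)=\frac{Q_k(K)+\gamma\|y_k-Kv_k\|^2}{1+\gamma}.\tag{1}$$

Completing the square gives

$$Q_k(K)=J_k+\operatorname{Tr}\big[(K-K_k)R_k(K-K_k)^T\big],\tag{2}$$

where $K_0=0$, $R_0=\nu^2I/m$ and $J_0=\nu^2$. With $r_k=y_k-K_kv_k$ and $q_k=\gamma v_k^TR_k^{-1}v_k$, the coefficients obey

$$\begin{aligned}K_{k+1}&=K_k+\frac{\gamma\,r_kv_k^TR_k^{-1}}{1+q_k},\\ R_{k+1}&=\frac{R_k+\gamma v_kv_k^T}{1+\gamma},\\ J_{k+1}&=\frac1{1+\gamma}\Big(J_k+\frac{\gamma\|r_k\|^2}{1+q_k}\Big).\end{aligned}\tag{3}$$

Thus $R_k$ is positive definite and $J_k=\min_KQ_k(K)>0$. We define

$$a_k=(1+\varepsilon)\sqrt{J_k},\qquad \sigma_k=\varepsilon\sqrt{\gamma J_k/\|R_k\|}.\tag{4}$$

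The following lemma limits how long the estimate can keep predicting worse than it fits.

**Lemma 1:** Suppose that

$$\|r_k\|\ge a_k-\sigma_k\|v_k\|,\qquad 0\le k<N.\tag{5}$$

If $V\ge\nu$, $J_N\le V^2$, and $\|v_k\|\le V$ for all $k<N$, then $N\le300\,m\,\varepsilon^{-3}\ln(V/\nu)$.

*Proof:* See Appendix A.

## III. The Control Problem

Agent $i\in\mathcal V$ has the dynamics

$$\dot x_i=A_mx_i+B\big[\Lambda_i(x_i,t)u_i+f_i(x_i,t)\big],\tag{6}$$

with measured state $x_i\in\mathbb R^n$ and input $u_i\in\mathbb R^m$. The Hurwitz matrix $A_m$ and the full column rank matrix $B$ are known. The input matrix $\Lambda_i$ and the drift $f_i$ are unknown.

**Assumption 1:** $\Lambda_i(x,t)\in\mathbb R^{m\times m}$ is continuous and nonsingular everywhere.

**Assumption 2:** $f_i$ is measurable, and is bounded on $X\times[t_0,\infty)$ for every compact set $X$. The bounds are unknown.

The model of [1] is the case of a constant diagonal $\Lambda$ and $f_i=-\Lambda\theta_1^\star x_i+\Xi\omega$. Solutions are understood in the sense of Filippov [20]. They exist locally and can be continued while they remain bounded. Along a solution, $f_i$ denotes the corresponding selection, which lies in the closed convex hull of nearby values. Our results hold for every maximal solution.

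Fix $\alpha>0$ such that $\bar A=A_m+\alpha I$ is Hurwitz. We replace $x$ by $P^{1/2}x$, where $\bar A^TP+P\bar A=-I$, so that without loss of generality

$$\|\exp(\bar At)\|\le1,\qquad \|\exp(A_mt)\|\le\exp(-\alpha t),\qquad t\ge0.\tag{7}$$

The *rest states* form the subspace $\mathcal E=\{c: A_mc\in\operatorname{Im}B\}$.

We are given an open safe set $\mathcal S\subset\mathbb R^{Mn}$ and a formation $\mathbf x^\star$. The problem is to keep $\mathbf x(t)$ in $\mathcal S$ for all $t\ge t_0$ and to make it converge to the formation. Unlike [1], we exclude initial states on the boundary, where the unknown drift may point outward.

## IV. A Safe and Stable Adaptive Controller

Section IV-A designs the adaptive controller of one agent and omits the index $i$. Section IV-B designs the reference inputs that produce the formation.

### A. Stable Tracking with a Prescribed Buffer

*1) Reference Model:* For a bounded measurable reference input $\bar u$, let

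$$\dot z=A_mz+B\bar u,\qquad z(t_0)=x(t_0).\tag{8}$$

An agent that knew its dynamics would match (8) with the *ideal input* $u^\star(x,t)=\Lambda^{-1}(\bar u-f)$. The error $e=x-z$ satisfies

$$\dot e=A_me+Bw,\qquad w=\Lambda(u-u^\star).\tag{9}$$

For any $\rho>0$, define the safety buffer and its tube by

$$\upsilon(t)=\rho\exp(-\alpha(t-t_0)),\qquad \mathcal Z=\{(x,t):t\ge t_0,\ \|x-z(t)\|\le\upsilon(t)\}.$$

We will compare the input with

$$D=\sup_{\mathcal Z}\|u^\star\|,\qquad \bar D=\max\Big\{D,\ \nu\sup_{\mathcal Z}\sqrt{1+\|\Lambda^{-1}\|^2}\Big\}.\tag{10}$$

The controller knows neither number. For constant $\Lambda$ both are finite, and if $D>0$ then $\bar D=D$ for all sufficiently small $\nu$.

*2) Adaptive Controller:* We use (3) with $d=m$, and advance it at *update times* $t_1<t_2<\cdots$. Take a polar decomposition $K_k=O_k\Sigma_k$, with $O_k$ orthogonal and $\Sigma_k$ symmetric positive semidefinite, and set

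$$\hat K_k=K_k+\sigma_kO_k.\tag{11}$$

This matrix is nonsingular, with $\|\hat K_k^{-1}\|\le1/\sigma_k$. On $[t_k,t_{k+1})$ the control input is

$$u=y-\hat K_kv,\qquad \dot y=g(u-y),\qquad \dot v=g(w-v),\tag{12}$$

where the filters restart from $y(t_k)=v(t_k)=0$ and have the bandwidth

$$g(t)=\frac{\kappa(k+1)(k+2)a_k}{\sigma_k\upsilon(t)},\qquad \kappa=2\int_0^\infty\|\bar A\exp(\bar As)B\|\,ds.\tag{13}$$

The adaptive law is as follows. *The time $t_{k+1}$ is the first time after $t_k$ at which $\|u\|=a_k$. The values of $(y,v)$ at that time, before the restart, form the sample $(y_k,v_k)$ in (3).*

No derivative is measured. The signal $v$ is computed as $v=gB^+e-\chi$, where $\dot\chi=g(B^+\bar Ae+v)$ and $\chi$ is reset so that $v(t_k)=0$. Differentiating $u$ in (12) gives

$$\dot u=-g\hat K_kw,\qquad u(t_k)=0.\tag{14}$$

Our first main result is the following.

**Theorem 1:** Let Assumptions 1 and 2 hold. For any $\rho,\nu>0$ and $\varepsilon\in(0,1]$, the closed-loop system (6), (8), (11)–(13) with this adaptive law has the following properties.

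(i) The solution exists for all $t\ge t_0$, has finitely many updates in each bounded interval, and satisfies $\|e(t)\|<\upsilon(t)$.

(ii) If $\Lambda$ depends only on $x$ and $z(t)$ converges, then the total number $N$ of updates is finite, and $u,y,v,\chi$ are bounded.

(iii) If $\Lambda$ is constant, then

$$\sup_{t\ge t_0}\|u(t)\|\le(1+\varepsilon)\bar D,\tag{15}$$

$$N\le\frac{300\,m}{\varepsilon^3}\ln\frac{(1+3\|\Lambda\|)\bar D}{\nu}.\tag{16}$$

*Proof:* See Appendix B.

**Remark 1:** By (9), $u-\Lambda^{-1}w=u^\star$. The residual of the true inverse is therefore a filtered version of the ideal input, and the best fit can be no worse. This gives (15). By (12), the input is itself the prediction error of $\hat K_k$, so every update supplies a sample that satisfies (5). This gives (16). The estimate does not have to approach $\Lambda^{-1}$.

**Remark 2:** The error is below any $\varepsilon_e\in(0,\rho)$ after the time $\alpha^{-1}\ln(\rho/\varepsilon_e)$, whatever the plant. This replaces the time $\hat T$ of [1]. For constant $\Lambda$, a saturation of $\|u\|$ at any level above $(1+\varepsilon)\bar D$ is never reached, although the controller does not know that level.

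Actuators often have separate limits. In the *actuator-wise variant*, each actuator $j$ has its own copy of (3)–(4) with $d=1$, marked by a superscript $j$. The matrix $K_k$ has the current estimates $K^j$ as its rows, and (11)–(13) use $\sigma_k=\min_j\sigma^j$ and $a_k=(\sum_j(a^j)^2)^{1/2}$. An update occurs when $|u^j|=a^j$ for some $j$, and one such copy receives the sample $(y^j,v)$.

**Corollary 1:** In the setting of Theorem 1, let $\Lambda$ be constant. Define $\bar D^j$ as in (10), with $|(u^\star)^j|$ in place of $\|u^\star\|$. The actuator-wise variant satisfies Theorem 1(i) and

$$\sup_t|u^j(t)|\le(1+\varepsilon)\bar D^j\ \text{ for every }j,\qquad N\le\frac{300\,m^2}{\varepsilon^3}\ln\frac{(1+3\sqrt m\|\Lambda\|)\bar D}{\nu}.$$

A varying input matrix calls for discarding old data. In the *restarted variant*, an update is forced at $t_0+T,t_0+2T,\dots$, for some $T>0$. It returns $(K,R,J)$ to their initial values, while $k$ keeps counting.

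**Corollary 2:** In the setting of Theorem 1, the restarted variant satisfies Theorem 1(i). Suppose also that $\|I-\Lambda(x',t')^{-1}\Lambda(x,t)\|\le\delta<1/2$ for all pairs of points of $\mathcal Z$ with $|t-t'|\le T$. Then

$$\sup_t\|u(t)\|\le(1+\varepsilon)\frac{1+\delta}{1-2\delta}\,\bar D.$$

*Proof:* Both corollaries are proved in Appendix C.

To see how far (15) and (16) can be improved, we consider all adaptive laws for the feedback (14).

**Definition 2:** A *gain-switching controller* applies $\dot u=-g_k(t)G_kw$ on $[t_k,t_{k+1})$, with $u(t_k)=0$. The update times follow any deterministic causal rule based on $(x,u)$. At $t_k$, the rule also selects the matrix $G_k$ and the continuous function $g_k:[t_k,\infty)\to(0,\infty)$.

**Theorem 2:** Let $\bar u=0$.

(i) If $\Lambda$ and $f$ are constant, every input that achieves $e(t)\to0$ has $\sup_t\|u(t)\|\ge D$.

(ii) Suppose that a gain-switching controller achieves $e(t)\to0$ for every constant orthogonal $\Lambda$ and every piecewise constant $f(t)$ of unit norm. Then it makes at least $m/2$ updates for one of these plants.

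*Proof:* See Appendix D.

**Remark 3:** For the plants in (ii) and $\nu=1/2$, the bound (16) equals $300m\varepsilon^{-3}\ln8$. For fixed $\varepsilon$, its order in $m$ is therefore optimal among gain-switching controllers. We make no such claim for the dependence on $\varepsilon$ or for the logarithm.

**Remark 4:** The bandwidth (13) grows like $1/\upsilon(t)$, as does the gain of an asymptotic funnel controller [6]. The proofs of Theorem 1(i) and (iii) also hold for $\alpha=0$. For constant $\Lambda$, this gives bounded bandwidth and the constant buffer $\rho$.

When the regressor is known, as in [1], a shrinking buffer is also possible with bounded gains, at the price of losing (15). We record this adaptation of the triggered identification in [21].

**Proposition 1:** In the setting of Theorem 1, let $\Lambda$ be constant and $f=\Theta\phi(x,t)$. Here $\Theta$ is an unknown constant matrix, and $\phi\in\mathbb R^p$ is known, continuous in $x$, and measurable and bounded as in Assumption 2. Then a law $u=\Lambda_k^{-1}(\bar u-\Theta_k\phi)$ achieves the conclusions of Theorem 1(i) with at most $m+p$ updates of $(\Lambda_k,\Theta_k)$.

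*Proof:* See Appendix E.

### B. Safe and Stable Formation Control

By Theorem 1(i), an agent is safe if its reference stays at distance $\upsilon_i(t)$ from the unsafe states. This condition contains no unknown quantity. We will use constant *commands* $c_i\in\mathcal E$, for which

$$\bar u_i=-B^+A_mc_i,\qquad \dot z_i=A_m(z_i-c_i).\tag{17}$$

By (7), $\|z_i-c_i\|$ then decreases monotonically and exponentially to zero.

*1) Individual Safe Sets:* As in [1], let $\mathcal S=\mathcal S_1\times\cdots\times\mathcal S_M$. Agent $i$ knows the open set $\mathcal S_i$ and its target $x_i^\star\in\mathcal S_i$.

**Theorem 3:** Under Assumptions 1 and 2, the following are equivalent for each agent.

(a) Some locally integrable input, which may depend on $\Lambda_i$ and $f_i$, gives a solution of (6) from $x_i(t_0)$ that stays in $\mathcal S_i$ and converges to $x_i^\star$.

(b) Some reference input with finitely many constant pieces gives a solution of (8) that stays in $\mathcal S_i$ and converges to $x_i^\star$.

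Take any reference as in (b). Its distance from the complement of $\mathcal S_i$ is positive, and we let $\rho_i>0$ be at most this distance. Then the controller of Section IV-A guarantees that:

(i) $x_i(t)\in\mathcal S_i$ for all $t\ge t_0$;

(ii) $\|x_i(t)-x_i^\star\|=O(\exp(-\alpha t))$;

(iii) the bounds (15) and (16) hold if $\Lambda_i$ is constant.

If $B$ is square and $\mathcal S_i$ is connected, then (b) holds for every $x_i(t_0)\in\mathcal S_i$.

*Proof:* See Appendix F.

**Remark 5:** We do not use the convergence statement in [1, Theorem 3(ii)], which cannot hold as stated. The closed loop there depends on the targets only through $x_i^\star-x_j^\star$, so it is the same for a formation and for its translates. In addition, CBF quadratic programs can create stable equilibria away from the goal [22]. For these reasons we plan the reference instead of filtering it.

*2) Coupled Safe Sets:* Now let $\mathcal S=\bigcap_i\mathcal C_i$, where the open set $\mathcal C_i\subset\mathbb R^{Mn}$ need only be known to agent $i$. Let $\mathcal T\subseteq\mathcal E$ be a known subspace of permitted translations. A *placement* is a joint state $(x_1^\star+\tau,\dots,x_M^\star+\tau)$ with $\tau\in\mathcal T$. The choice $\mathcal T=\{0\}$ fixes the formation in space. Each agent knows $M$, its own index and its own $x_i^\star$, and all agents use the same coordinates.

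**Assumption 3:** The network is recurrently connected.

**Assumption 4:** $x_i(t_0),x_i^\star\in\mathcal E$ for all $i$. The product of the closed balls of radii $\rho_i$ about the states $x_i(t_0)$ lies in $\mathcal S$.

A *plan* consists of a step $\eta>0$, a translation $\tau\in\mathcal T$ and $L\ge1$ waypoints $\mathbf c^1,\dots,\mathbf c^L\in\mathcal E^M$, all rational in fixed bases. The agents share an enumeration of all plans. Agent $i$ sets $c_i^0=x_i(t_0)$ and $c_i^{L+1}=x_i^\star+\tau$, and *accepts* the plan if

$$\begin{aligned}&\|c_i^{\ell+1}-c_i^\ell\|\le\eta,&&0\le\ell\le L,\\ &\{\mathbf x:|\mathbf x-\mathbf c^\ell|\le4\eta\}\subset\mathcal C_i,&&1\le\ell\le L.\end{aligned}\tag{18}$$

The agents coordinate by token passing and flooding of a maximum [23]. Each agent stores a token $(h,\ell,j)$, which names a plan, a stage and an *owner*. It broadcasts this token repeatedly and replaces it by any lexicographically larger token that it receives. Initially all tokens equal $(1,0,1)$, and the commands are $c_i^0$.

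To *pass* a token is to replace it by $(h,\ell,j+1)$ if $j<M$, and by $(h,\ell+1,1)$ if $j=M$. When agent $i$ stores a token that it owns, it pauses for one time unit and then acts on plan $h$:

1. If $\ell=0$ and it does not accept the plan, it stores $(h+1,0,1)$.
2. If $\ell=0$ and it accepts the plan, it waits until $\upsilon_i(t)\le\eta$ and passes the token.
3. If $1\le\ell\le L+1$, it switches its command to $c_i^\ell$, waits until $\|z_i-c_i^\ell\|\le\eta$, and passes the token.
4. If $\ell=L+2$, it does nothing.

**Theorem 4:** Under Assumptions 1–4, this protocol and the controller of Section IV-A guarantee that:

(i) $\mathbf x(t)\in\mathcal S$ for all $t\ge t_0$, whether or not the formation can be reached;

(ii) if the connected component of $\mathbf x(t_0)$ in $\mathcal S\cap\mathcal E^M$ contains a placement, then $\mathbf x(t)$ converges exponentially to a placement in $\mathcal S$;

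(iii) the bounds (15) and (16) hold for each agent whose $\Lambda_i$ is constant.

Suppose in addition that a continuous map $\pi:\mathcal S\to\mathcal S\cap\mathcal E^M$ fixes every point of $\mathcal S\cap\mathcal E^M$. Then the condition in (ii) is necessary for safe convergence to a placement in $\mathcal S$, even for a centralized controller that knows the dynamics.

*Proof:* See Appendix G.

**Remark 6:** A message consists of three integers, and no safe set is transmitted. The enumeration of plans serves to prove completeness, and we give no bound on the search time. Plans from a practical planner can be placed at its front.

## V. Examples

The following examples evaluate the guarantees analytically.

Consider first the planar agents of [1], for which $A_m=-2I$, $B=1.5I$, $\Lambda=0.7I$ and $f=1.5x+\Xi\omega$ with $\|\Xi\omega\|\le0.35$. We take $\alpha=1$, so that $\kappa=3$. Since $B$ is square, Theorem 3 gives safe convergence from every point of any connected open free space that contains the target. To illustrate (15), let an agent hold its initial position $c$, with $\|c\|=3$ and $\rho=\nu=0.1$. Then $\bar u=4c/3$ and

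$$\bar D\le\frac{\|c\|/6+1.5\rho+0.35}{0.7}=\frac{10}{7}.$$

With $\varepsilon=0.05$, the input never exceeds $1.5$. The same controller satisfies the same bound if $\Lambda$ is replaced by $0.7$ times any unknown rotation or reflection.

Next consider second-order agents with $x_i=(p_i,\dot p_i)$, so that $\mathcal E=\{\dot p=0\}$. Let $\mathcal C_i$ require that $p_i$ lie in an open region, that $\|\dot p_i\|$ stay strictly below a speed limit, and that $\|p_i-p_j\|>d_0$ for all $j\ne i$. The position constraints have relative degree two. Setting all velocities to zero gives a map $\pi$ as in Theorem 4. Under Assumptions 1–4, the agents therefore reach a safe placement without collision exactly when any controller could.

## VI. Conclusions

For agents with exactly measured states and matched uncertainty, safe formation control does not require parameter bounds, control directions or an estimate of the adaptation time. For individual open safe sets, the proposed design succeeds whenever the known-parameter problem is solvable, and it extends to coupled constraints for agents that start at rest with known clearance. For constant input matrices, the peak input stays within a factor $1+\varepsilon$ of the ideal peak or of an adjustable floor, and the number of updates is linear in $m$ up to a logarithm.

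The input jumps at updates, and the bandwidth grows as the buffer shrinks. Rate limits, measurement noise and unmatched uncertainty are left for future work.

## Appendix

### A. Lemma 1

*Proof:* Let $W_k=\ln J_k+\frac{\varepsilon}{4m}\ln\det R_k$. Since $\det R_{k+1}=(1+\gamma)^{-m}(1+q_k)\det R_k$, the recursion (3) gives

$$W_{k+1}-W_k=\ln\Big(1+\frac{\gamma\|r_k\|^2}{J_k(1+q_k)}\Big)+\frac{\varepsilon}{4m}\ln(1+q_k)-\Big(1+\frac\varepsilon4\Big)\ln(1+\gamma).$$

We show that this is at least $\varepsilon\gamma/4$, using $s/(1+s)\le\ln(1+s)\le s$ for $s\ge0$.

If $q_k>\varepsilon/4$, then $\ln(1+q_k)\ge\varepsilon/5$. Hence

$$W_{k+1}-W_k\ge\frac{\varepsilon^2}{20m}-\frac54\gamma=\frac\gamma4\ge\frac{\varepsilon\gamma}4.$$

If $q_k\le\varepsilon/4$, then $\|v_k\|^2/\|R_k\|\le v_k^TR_k^{-1}v_k$ gives

$$\sigma_k\|v_k\|\le\varepsilon\sqrt{J_kq_k}\le\frac\varepsilon2\sqrt{J_k}.$$

By (5),

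$$\frac{\|r_k\|^2}{J_k(1+q_k)}\ge\frac{(1+\varepsilon/2)^2}{1+\varepsilon/4}\ge1+\frac{3\varepsilon}4.$$

Since $\gamma\le1/4$, it follows that

$$W_{k+1}-W_k\ge\ln\Big(1+\frac{3\varepsilon\gamma}{4(1+\gamma)}\Big)-\frac{\varepsilon\gamma}4\ge\frac{3\varepsilon\gamma}{4(1+2\gamma)}-\frac{\varepsilon\gamma}4\ge\frac{\varepsilon\gamma}4.$$

Summing over $k$ yields $W_N-W_0\ge N\varepsilon^3/(120m)$.

On the other hand, $\operatorname{Tr}R_N$ is a convex combination of $\nu^2$ and the numbers $\|v_k\|^2$, so it is at most $V^2$. The arithmetic-geometric mean inequality gives $\det R_N\le(V^2/m)^m$, while $\det R_0=(\nu^2/m)^m$. Therefore

$$W_N-W_0\le\Big(2+\frac\varepsilon2\Big)\ln\frac V\nu\le\frac52\ln\frac V\nu.$$

Combining the two estimates proves the lemma. ∎

### B. Theorem 1

*Proof:* Consider a maximal solution, defined on $[t_0,t_\infty)$. Consecutive update times are distinct, because $u$ restarts from zero and $a_k>0$.

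*Step 1: The error bound.* On $[t_k,t_{k+1})$, let $\xi=\sigma_k\hat K_k^{-1}u/a_k$, extended to $t_{k+1}$ by its left limit. Then $\xi(t_k)=0$ and $\|\xi\|\le1$. By (13) and (14),

$$w=-\frac{\upsilon\,\dot\xi}{\kappa(k+1)(k+2)}.$$

By (9) and $e(t_0)=0$, we have $e=\sum_ke_k$, where $e_k(t)=0$ for $t\le t_k$ and otherwise

$$e_k(t)=\int_{t_k}^{b}\exp(A_m(t-s))Bw(s)\,ds,\qquad b=\min\{t,t_{k+1}\}.$$

If there is no further update, we take $b=t$. Substituting $\upsilon(s)=\upsilon(t)\exp(\alpha(t-s))$ and integrating by parts gives

$$e_k(t)=\frac{-\upsilon(t)}{\kappa(k+1)(k+2)}\Big[\exp(\bar A(t-b))B\xi(b)+\int_{t_k}^b\bar A\exp(\bar A(t-s))B\xi(s)\,ds\Big].$$

The integral has norm at most $\kappa/2$. So does the first term in the bracket, because $\exp(\bar As)B=-\int_s^\infty\bar A\exp(\bar As')B\,ds'$. Hence

$$\|e_k(t)\|\le\frac{\upsilon(t)}{(k+1)(k+2)}.\tag{19}$$

These weights sum to one, and only finitely many terms are nonzero at any $t<t_\infty$. Thus $\|e(t)\|<\upsilon(t)$. Since $z$ is bounded, so are $x$ and $\bar u-f$.

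*Step 2: The residual bound.* Let $H$ be a constant matrix and $0\le\delta<1/2$. Suppose that $\|u-Hw\|\le\delta\|u\|+F$ almost everywhere after $t_{k_0}$. We claim that, for $k\ge k_0$,

$$J_k\le Q_k(H)\le C^2,\qquad C=\max\Big\{\sqrt{Q_{k_0}(H)},\ \frac F{1-2\delta}\Big\}.\tag{20}$$

The first inequality follows from (2), and the second holds at $k_0$. Assume that it holds at $k$. By (12),

$$y_k-Hv_k=\int_{t_k}^{t_{k+1}}g(s)\exp\Big(-\int_s^{t_{k+1}}g\Big)\big(u(s)-Hw(s)\big)\,ds.$$

The kernel is nonnegative and has integral at most one. Since $\|u\|\le a_k\le2C$, we obtain $\|y_k-Hv_k\|\le2\delta C+F\le C$. Then (1) gives $Q_{k+1}(H)\le C^2$, which proves the claim.

We will apply it through the identity

$$u-Hw=(I-H\Lambda)u+H\Lambda u^\star,\qquad \Lambda u^\star=\bar u-f.\tag{21}$$

*Step 3: Finitely many updates.* At an update, $\|y_k-\hat K_kv_k\|=a_k$ and $\|(\hat K_k-K_k)v_k\|=\sigma_k\|v_k\|$. Every sample therefore satisfies (5).

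Suppose that $\Lambda(x(t),t)$ tends to a nonsingular matrix as $t\to t_\infty$, and that there are infinitely many updates. Then $t_k\to t_\infty$. Let $H$ be the inverse of the limit. By (21), Step 2 applies from some $k_0$ on, with $\delta=1/4$ and a finite $F$. Thus $J_k$ is bounded, and hence so is $u$.

The matrix $\Lambda(x(t),t)$ is bounded because it is continuous and has a limit. It follows that $w$ and the samples $v_k$ are bounded. Lemma 1 now bounds the number of updates, a contradiction. Whenever such a limit exists, there are therefore only finitely many updates.

*Step 4: Conclusions.*

(i) Suppose that $t_\infty<\infty$. With finitely many updates, all closed-loop states are bounded on $[t_0,t_\infty)$ and the solution can be continued, contrary to maximality.

With infinitely many updates, each $e_k$ is defined and continuous on all of $[t_0,\infty)$, and the series $\sum_ke_k$ converges uniformly by (19). Hence $x(t)$ has a limit at $t_\infty$. By Assumption 1, $\Lambda(x(t),t)$ has a nonsingular limit, contrary to Step 3. Thus $t_\infty=\infty$, and Step 1 gives the error bound.

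(ii) By (i), $x(t)$ converges, so Step 3 applies. The input is bounded by the largest of finitely many $a_k$. Hence $w$, $y$ and $v$ are bounded. Since $g\upsilon$ takes finitely many values, $\chi=gB^+e-v$ is bounded too.

(iii) Take $H=\Lambda^{-1}$, so that $u-Hw=u^\star$. The state lies strictly inside the tube, so $\|u^\star\|\le D$ along the solution, also for a Filippov selection. Moreover, $Q_0(H)\le\nu^2(1+\|H\|^2)$. Step 2 with $k_0=0$, $\delta=0$ and $F=D$ gives $J_k\le\bar D^2$. Since $\|u\|\le a_k$, this proves (15).

It follows that $\|w\|\le3\|\Lambda\|\bar D$, and the same bound holds for $\|v_k\|$. Lemma 1 with $V=(1+3\|\Lambda\|)\bar D$ proves (16). ∎

### C. Corollaries 1 and 2

*Proof:* Step 1 of Appendix B uses only (13), (14), $\|u\|\le a_k$ and $\|\hat K_k^{-1}\|\le1/\sigma_k$. It therefore applies to both variants.

For Corollary 1, let $H^j$ be row $j$ of $\Lambda^{-1}$. Since $u^j-H^jw=(u^\star)^j$, the argument of Step 2 gives $J^j\le(\bar D^j)^2$ at all times. This proves the input bounds. As $\bar D^j\le\bar D$, we also obtain $\|v\|\le3\sqrt m\|\Lambda\|\bar D$.

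Each sample received by copy $j$ satisfies

$$|y^j-K^jv|\ge a^j-\sigma_k\|v\|\ge a^j-\sigma^j\|v\|.$$

Applying Lemma 1 to each of the $m$ copies gives the bound on $N$. Global existence follows as in Step 4.

For Corollary 2, a finite accumulation point of updates would be preceded by a last restart. Steps 3 and 4, applied from that restart, exclude it.

On a period that begins at $t'$, take $H=\Lambda(x(t'),t')^{-1}$. By (21), Step 2 applies on this period with $F=(1+\delta)D$, starting from the cost $Q_0(H)\le\bar D^2$. Hence $\sqrt{J_k}\le(1+\delta)\bar D/(1-2\delta)$, which gives the input bound. ∎

### D. Theorem 2

*Proof:* If $e(t)\to0$, then (9) gives

$$\int_t^{t+1}w\,ds=B^+\Big(e(t+1)-e(t)-A_m\int_t^{t+1}e\,ds\Big)\to0.\tag{22}$$

(i) Here $u^\star$ is constant, and (22) implies $\int_t^{t+1}u\,ds\to u^\star$. Thus $\sup_t\|u(t)\|\ge\|u^\star\|=D$.

(ii) We construct two orthonormal families $b_0,b_1,\dots$ and $d_0,d_1,\dots$, and set $f=b_j$ on $[t_j,t_{j+1})$. The induction hypothesis is that $t_k$ and the signals $(x,u)$ up to $t_k$ are the same for all orthogonal $\Lambda$ with $\Lambda d_j=b_j$ for $j<k$. This holds for $k=0$, and it determines $G_k$ and $g_k$.

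If $2k<m$, choose a unit vector $b_k$ orthogonal to $b_j$ and $G_k^Td_j$ for all $j<k$. Then $G_kb_k$ is orthogonal to the earlier $d_j$. Set $d_k=-G_kb_k/\|G_kb_k\|$. If $G_kb_k=0$, let $d_k$ instead be any unit vector orthogonal to the earlier $d_j$. Both families remain orthonormal, so there are orthogonal matrices with $\Lambda d_j=b_j$ for all $j\le k$.

For each such matrix and $f=b_k$, the linear equation $\dot u=-g_kG_k(\Lambda u+b_k)$ with $u(t_k)=0$ has the unique solution $u=\beta d_k$, where

$$\dot\beta=g_k\|G_kb_k\|(1+\beta),\qquad\beta(t_k)=0.$$

Thus $w=(1+\beta)b_k$ with $\beta\ge0$, and the signals do not depend on the choice of the matrix. Without a further update, (22) would fail. An update therefore occurs at a finite time $t_{k+1}$, which is the same for all these matrices.

The induction produces $\lceil m/2\rceil$ updates. Fixing any matrix that meets all the constraints, and keeping $f$ constant afterwards, gives the required plant. ∎

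### E. Proposition 1

*Proof:* At $t_k$, choose $(\Lambda_k,\Theta_k)$ with $\Lambda_k$ nonsingular such that $\Lambda_ku+\Theta_k\phi=B^+(\dot x-A_mx)$ almost everywhere on $[t_0,t_k]$. In integrated form, this is a linear condition on recorded data. The true pair satisfies it, so a choice exists. Let $t_{k+1}$ be the first time at which $\|e\|/\upsilon=(k+1)/(m+p+2)$.

By (7) and (9), the ratio $\|e\|/\upsilon$ cannot increase while $w=0$. It does increase from $t_k$ to $t_{k+1}$, so

$$w=(\Lambda-\Lambda_k)u+(\Theta-\Theta_k)\phi$$

is not almost everywhere zero on that interval. Some row of $[\Lambda-\Lambda_k,\ \Theta-\Theta_k]$ therefore annihilates $(u,\phi)$ almost everywhere on $[t_0,t_k]$, but not on $[t_0,t_{k+1}]$.

The space of annihilating rows initially has dimension $m+p$, and it loses a dimension at each update. There are thus at most $m+p$ updates, and $\|e\|/\upsilon\le(m+p+1)/(m+p+2)$. The state is bounded, so the solution is global. ∎

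### F. Theorem 3

*Proof:* We omit the index $i$ except on $\mathcal S_i$. Let $\zeta$ be a solution as in (a). It solves (8) with the locally integrable input $\bar u=B^+(\dot\zeta-A_m\zeta)$. Integrating over $[t,t+1]$ gives $B\int_t^{t+1}\bar u\,ds\to-A_mx^\star$, so $x^\star\in\mathcal E$.

Choose an open ball $\mathcal B\subset\mathcal S_i$ centered at $x^\star$ and a time $t'$ with $\zeta(t')\in\mathcal B$. By (7), replacing $\bar u$ on $[t_0,t']$ by a step function changes the trajectory by at most $\|B\|$ times the $L^1$ distance between the inputs. Since $\zeta([t_0,t'])$ is compact, a sufficiently close step function keeps the trajectory in $\mathcal S_i$ and its endpoint in $\mathcal B$. From $t'$ on, apply the command $x^\star$ in (17). The trajectory stays in $\mathcal B$ and converges to $x^\star$, which proves (b).

Now assume (b). The reference trajectory together with its limit is a compact subset of $\mathcal S_i$, so its distance from the complement is positive. Theorem 1(i) gives $\|x-z\|<\upsilon\le\rho$, which proves (i). On the last piece of the reference input, $\dot z=A_m(z-x^\star)$, so (7) and the error bound prove (ii). In particular, (a) holds. Part (iii) is Theorem 1(iii).

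Finally, let $B$ be square and $\mathcal S_i$ connected. A polygonal path in $\mathcal S_i$ joins $x(t_0)$ to $x^\star$. Traversing it in unit time and then resting gives a solution of (8), to which the approximation above applies. ∎

### G. Theorem 4

*Proof:* Stored tokens never decrease, and a new token is created only by the owner of its predecessor. The tokens created thus form a single increasing sequence, and only the owner of the newest token can be acting. By Assumption 3, the newest token reaches its owner in finite time. Every wait is finite, because $\upsilon_i\to0$ and $z_i$ converges to its command.

Consequently, the plans are examined in order. The first plan that all agents accept is executed to its end. If no such plan exists, no command ever changes. In both cases each $\bar u_i$ has finitely many constant pieces, so Theorem 1 applies. This proves (iii).

(i) Until a plan enters stage 1, we have $z_i=x_i(t_0)$. Theorem 1(i) and Assumption 4 then give $\mathbf x\in\mathcal S$. From stage 1 on, $\|e_i\|\le\eta$ for all $i$.

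We claim that at the start of each stage $1\le\ell\le L+1$, every agent has the command $c_i^{\ell-1}$ and satisfies $\|z_i-c_i^{\ell-1}\|\le\eta$. This holds for $\ell=1$. The distance to a constant command does not increase, so rule 3 carries the claim from each stage to the next.

The same monotonicity and (18) give $\|z_i-c_i^\ell\|\le2\eta$ throughout stage $\ell$, both before and after agent $i$ switches. Hence $|\mathbf x-\mathbf c^\ell|\le3\eta$ during that stage. For $\ell=L+1$ this bound persists forever, and it implies $|\mathbf x-\mathbf c^L|\le4\eta$. Every agent accepted the plan, so (18) gives $\mathbf x\in\bigcap_i\mathcal C_i=\mathcal S$ in all stages.

(ii) The component of $\mathbf x(t_0)$ is open in the vector space $\mathcal E^M$. It is therefore path connected, and it contains a placement with rational $\tau$. Join $\mathbf x(t_0)$ to this placement by a path in the component. Choose a rational $\eta>0$ such that every point within $5\eta$ of the path, in the norm $|\cdot|$, lies in $\mathcal S$.

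Take at least three points along the path, including its ends, with consecutive distances at most $\eta/3$. Replace each intermediate point by a rational point of $\mathcal E^M$ within $\eta/3$ of it. The resulting plan satisfies (18) for all agents.

Some plan is therefore executed. Its final commands form a placement, which lies in $\mathcal S$ by (18). Equation (17) and Theorem 1(i) give exponential convergence to this placement.

For necessity, suppose that a continuous motion starts at $\mathbf x(t_0)$, stays in $\mathcal S$ and converges to a placement in $\mathcal S$. Together with its limit, it forms a connected subset of $\mathcal S$. The image of this set under $\pi$ is a connected subset of $\mathcal S\cap\mathcal E^M$ that contains both $\mathbf x(t_0)$ and the placement. ∎
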